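\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\ID}{\operatorname{ID}}
\newcommand{\OD}{\operatorname{OD}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ties}{\operatorname{ties}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Wins and Losses in a Hierarchical Trial: Exact Moments in Near-Linear Time and Distribution Functions in Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anderson and Verbeeck showed that the permutation and bootstrap means and variances of the wins in a trial of $N$ patients can be computed in $O(N^2)$ time. We improve this in three ways. For a Finkelstein--Schoenfeld hierarchy with any number of levels, we compute the same quantities exactly in $O(S\log S)$ time, where $S$ is the number of recorded values. For time-to-event hierarchies, the same time gives all permutation moments up to any fixed order, and polynomial time gives the exact joint permutation distribution of wins and losses. For an arbitrary outcome matrix and a bounded allocation ratio, a deterministic $O(N^2)$ algorithm gives the whole permutation or bootstrap distribution function of the wins, or of their difference, to any fixed accuracy. The dependence on $N$ is optimal, and exact computation in this generality is NP-hard.
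\end{abstract}

\noindent MATHEMATICS SUBJECT CLASSIFICATIONS: 62G09, 62N99, 68Q25

\section{Background}

In a hierarchical trial, each pair of patients is compared on several outcomes taken in order of importance (Finkelstein and Schoenfeld 1999; Buyse 2010; Pocock et al.\ 2012). Inference rests on the numbers $W_T$ and $W_C$ of comparisons won by the two arms. Anderson and Verbeeck (2019, 2023) proved that the means and covariance matrix of these counts can be found exactly in $O(N^2)$ time, both under permutation of the arms and under the two-sample bootstrap. They noted that this bound cannot be lowered when the comparisons are arbitrary, and left further study of the distribution open.

Faster or fuller answers are known in neighboring cases. For one censored outcome, sorting and search trees can replace the pairwise comparisons (Mantel 1967; Newson 2006). Under permutation the difference $W_T-W_C$ is a linear statistic, so its exact distribution can be found in polynomial time (Pagano and Tritchler 1983). Bertsimas and Sturt (2020) approximate the bootstrap distribution of a sample mean deterministically.

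The counts $W_T$ and $W_C$ themselves are quadratic statistics. General methods for their higher moments have a cost exponent that grows with the order (Zhou et al.\ 2012). The closest work on distribution functions is that of De et al.\ (2013), who treat a quadratic polynomial in independent signs with error $\eps$ in time $\mathrm{poly}(N,2^{\mathrm{poly}(1/\eps)})$. Kane and Rao (2018) improved the dependence on $\eps$, although not to a polynomial.

We prove three results.
\begin{itemize}
\item Theorem~\ref{sweep} computes the exact means and variances of a hierarchical trial in near-linear time, in both resampling models.
\item Theorem~\ref{forest} gives the permutation moments of every order, and the exact joint permutation distribution, for time-to-event hierarchies.
\item Theorem~\ref{cdf} assumes nothing about the comparisons. In the time that Anderson and Verbeeck use for two moments, it gives the distribution function to any fixed accuracy, with no random sampling and no assumption of normality.
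\end{itemize}

\subsection{Notation and conventions}
There are $m$ treatment patients and $n$ controls, and $N=m+n$. As in Anderson and Verbeeck, time counts arithmetic operations and comparisons. In Theorem~\ref{cdf} we also allow square roots and charge the customary $O(k^2N)$ for the singular value decomposition of a $k\times N$ matrix. We write $|v|$ for the Euclidean norm of a vector, and $\|A\|$, $\|A\|_F$ and $A_i$ for the operator norm, Frobenius norm and $i$th row of a matrix. The \emph{Kolmogorov distance} is the supremum distance between distribution functions.

\section{The Hierarchical Comparison}

Patient $i$ has a follow-up time $c_i\le\infty$ and, for $0\le t\le c_i$, a \emph{state} $y_i(t)$. The state has one coordinate for each of $d$ levels, and larger values are better. The data consist of initial values and of updates, each changing one coordinate at a given time. Let $S$ be the total number of initial values and updates.

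The score $u_{ij}$ is $1$, $0$ or $-1$ according as $y_i(t)$ is lexicographically greater than, equal to or less than $y_j(t)$ at $t=\min(c_i,c_j)$. The usual outcomes fit as follows.
\begin{itemize}
\item For a time to an adverse event, the coordinate is $\infty$ before the event and equals the event time from then on. A patient who dies is given $c_i=\infty$ and keeps the final state. With $d$ such levels, $S\le2dN$.
\item For recurrent events, the coordinate is minus the number of events so far.
\item For a repeated measurement, it is the latest value.
\end{itemize}

Thresholds, missing values and separate censoring of each level lead to an \emph{interval hierarchy}. Each coordinate is now an interval $[\underline y,\overline y]$, possibly unbounded, and level $l$ has a threshold $\theta_l\ge0$. The level favors $i$ over $j$ if $\underline y_{il}>\overline y_{jl}+\theta_l$. The first level that favors either patient determines $u_{ij}$.

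\section{Wins and Losses}

Let $U=(u_{ij})$ be any skew matrix with entries in $\{-1,0,1\}$. Patient $i$ wins $\OD(i)$ comparisons and loses $\ID(i)$. Distinct patients with $u_{ij}=0$ are \emph{tied}. We describe a resample by a vector $X$ of weights.
\begin{itemize}
\item \emph{Permutation.} $X$ is the indicator of a uniformly random set of $m$ patients, and
\[
W_T=\sum_{u_{ij}=1}X_i(1-X_j),\qquad W_C=\sum_{u_{ij}=1}(1-X_i)X_j .
\]
We regard all the patients as one \emph{stratum}.
\item \emph{Bootstrap.} Each arm is a stratum and is resampled with replacement, and $X_i$ is the number of copies of patient $i$. Then $W_T$ is the sum of $X_iX_j$ over treatment patients $i$ and controls $j$ with $u_{ij}=1$. The same sum with $u_{ij}=-1$ is $W_C$.
\end{itemize}

The \emph{degree table} lists each patient's numbers of wins and of losses against each observed arm. We use the result of Anderson and Verbeeck (2019, Sections 4 and 6) in the following form. Given the degree table, their formulas yield the means and covariance matrix of $(W_T,W_C)$, in both models, in $O(N)$ time.

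\section{Wins analysis using a sweep through follow-up time}

\begin{theorem}\label{sweep}
For a hierarchy with any number of levels, the exact means and covariance matrix of $(W_T,W_C)$, under permutation and under the bootstrap, can be computed in $O(S\log S)$ time. For an interval hierarchy with a fixed number $d$ of levels, they can be computed in $O(S\log^{2d}S)$ time.
\end{theorem}

\begin{proof} It suffices to compute the degree table.

\subsection{Ranking the states}
We first replace the states, of which there are at most $S$, by their lexicographic ranks. Equal states receive equal ranks. To avoid writing the states out, we use the renaming method of Karp et al.\ (1972).

Sort the updates by time, and rank the values within each level. Suppose that two adjacent blocks of levels have been ranked. Merging each patient's two lists of updates expresses every state of the combined block as a pair of ranks. Radix sorting ranks these pairs in time linear in the number of recorded values in the two blocks. One round of merging all blocks in pairs therefore costs $O(S)$, and $\lceil\log_2d\rceil=O(\log S)$ rounds suffice.

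\subsection{The sweep}
Number the patients so that $c_1\le\dots\le c_N$. Process the updates and the exits from follow-up in time order. At a common time, take the updates first and then the exits in numerical order. For $i<j$, the score $u_{ij}$ is then determined by the ranks held by $i$ and $j$ when $i$ exits.

For each arm, keep two multisets: the current ranks of patients still present, and the final ranks of patients who have left. With the trees of Fenwick (1994), inserting a rank, deleting one, or counting the ranks above or below a given value costs $O(\log S)$.
\begin{itemize}
\item When $i$ exits, count the current ranks below and above that of $i$. This gives the wins and losses of $i$ against all $j>i$.
\item The updates of $j$ divide its stay into \emph{spells} of constant rank. Count the final ranks below and above this rank at both ends of each spell, and subtract. Summing over spells gives the wins and losses of $j$ against all $i<j$, because each such $i$ exits during exactly one spell.
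\end{itemize}
There are $O(S)$ tree operations, which proves the first claim.

\subsection{Interval hierarchies}
A state is now a point with $2d$ coordinates. The states that it beats form $d$ disjoint axis-parallel boxes, one for each deciding level. So do the states that beat it. Run the same sweep, storing the multisets as counts in $2d$-dimensional range trees on the list of all states (Bentley 1980). Each update or box count costs $O(\log^{2d}S)$.
\end{proof}

\section{Graphical approach to the permutation distribution}

Call a hierarchy \emph{irreversible} if two patients who have the same state at some time have the same state at all earlier times. This holds whenever each level is a time to event or a value that does not change, since the present state then determines the past. Equal event times are allowed. The comparison of Pocock et al., by death and then hospitalization, is of this kind.

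\begin{theorem}\label{forest}
For an irreversible hierarchy, all joint permutation moments of $(W_T,W_C)$ of order at most $k$ can be computed exactly in $O(S\log S+k^8N)$ time. The joint permutation distribution can be computed exactly in $O(S\log S)+N^{6+o(1)}$ time.
\end{theorem}

Although the wins may form cycles, the ties have a simple structure. For distinct event times it is familiar that only event-free pairs are tied (compare Oakes 2016). We show that in general the ties are described by a forest. Recursions of the kind that follows are standard for cut problems (Bodlaender and Jansen 2000).

\begin{proof}\

\subsection{The forest of ties}
Keep the numbering $c_1\le\dots\le c_N$. The \emph{parent} of $l$ is the largest $j<l$ tied with $l$, if there is one. For this $j$ and any $i<j$, irreversibility gives $y_j(c_i)=y_l(c_i)$. Hence $i$ is tied with $l$ if and only if $i$ is tied with $j$. By induction on $l$, two patients are tied exactly when one is an ancestor of the other.

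The sweep finds the parents in $O(S)$ extra time. Record for each rank the last patient to exit with that rank. At the end of each spell of $l$, check whether the patient recorded for its rank left during the spell. The last patient found in this way is the parent.

For a set $T$ of patients, let $\ties(T)$ be the number of tied pairs in $T$, and put
\[
w(T)=\sum_{i\in T}\OD(i)+\ties(T),\qquad w'(T)=\sum_{i\in T}\ID(i)+\ties(T).
\]
A treatment arm $T$ contains $\binom m2-\ties(T)$ untied pairs. Each contributes once to each of the two degree sums, and is not a comparison between arms. Thus
\begin{equation}\label{shift}
W_T=w(T)-\tbinom m2,\qquad W_C=w'(T)-\tbinom m2 .
\end{equation}

The forest can be built in at most $2N$ steps of two kinds. One takes the disjoint union of forests $B$ and $B'$. The other adds a root $v$ above a possibly empty forest $B$, giving $B+v$. There are no ties between $B$ and $B'$, whereas $v$ is tied with every member of $B$.

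\subsection{The distribution}
Let $G_B(z)=\sum_{T\subseteq B}z^{|T|}p^{w(T)}q^{w'(T)}$, so that $G_\emptyset=1$. The two steps give
\begin{equation}\label{rec}
G_{B\cup B'}=G_BG_{B'},\qquad
G_{B+v}(z)=G_B(z)+zp^{\OD(v)}q^{\ID(v)}G_B(pqz).
\end{equation}
By \eqref{shift}, the coefficient of $z^m$ for the whole forest, divided by $\binom Nm(pq)^{\binom m2}$, is the probability generating function of $(W_T,W_C)$. The degrees are at most $N$ in $z$ and $\binom N2$ in each of $p$ and $q$. With fast polynomial multiplication, each step costs $N^{5+o(1)}$.

\subsection{The moments}
Let $T$ contain each member of $B$ independently with probability $\pi$, and set
\[
\Phi_B(r,s,t)=\Exp\, e^{r|T|+sw(T)+tw'(T)} .
\]
Then $\Phi_{B\cup B'}=\Phi_B\Phi_{B'}$, and
\[
\Phi_{B+v}(r,s,t)=(1-\pi)\Phi_B(r,s,t)+\pi e^{r+s\OD(v)+t\ID(v)}\Phi_B(r+s+t,s,t).
\]
Both rules respect truncation at total degree $k$ in $(r,s,t)$. Each retained coefficient is the expectation of a polynomial of degree at most $2k$ in the membership indicators, and so is a polynomial of degree at most $2k$ in $\pi$. Treating $\pi$ as an indeterminate, we store $O(k^4)$ numbers and spend $O(k^8)$ on each step.

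A product of $j$ distinct indicators has expectation $\pi^j$ here, and expectation $\binom mj/\binom Nj$ under permutation. By linearity, replacing the former by the latter in the final series gives the permutation moments of $(w,w')$. Equation \eqref{shift} finishes the computation.
\end{proof}

\section{Wins analysis for an arbitrary outcome matrix}

\begin{theorem}\label{cdf}
Suppose that $m/n$ lies between two positive constants. Let $U$ be any outcome matrix, and let $Q=aW_T+bW_C$ for integers with $|a|,|b|\le N^6$. Given $0<\eps\le1/2$, a deterministic algorithm computes a step function $\widehat F$ with
\[
\sup_t\bigl|\widehat F(t)-\Pr(Q\le t)\bigr|\le\eps ,
\]
under permutation or under the bootstrap, in time $O(N^2\eps^{-28}+\eps^{-C})$. Here $C$ is an absolute constant.
\end{theorem}

The algorithm fixes the weights of a few influential patients, keeping only a short list of representative assignments. It then treats the other patients by a Gaussian replacement. Implied constants may depend on the bounds for $m/n$, except that constants in exponents are absolute.

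\subsection{Fixing weights one at a time}
Suppose that some weights have been fixed at values $x$. Let $Z$ be the vector of remaining weights, and write $Q(x,Z)$ for the statistic. Within each stratum, $Z$ is again the indicator of a uniform subset, or a symmetric multinomial vector. Its distribution depends on $x$ only through the stratum totals of $x$, which we call the \emph{class} of $x$.

We shorten lists by greedy approximation in a Hilbert space, as in the argument of Maurey and Jones (see Jones 1992). Such compression is applied repeatedly in sequential kernel herding (Lacoste-Julien et al.\ 2015) and in the counting algorithm of Yin and Zhang (2026). Here the inner products can be computed because taking a difference lowers the degree, a device familiar from pseudorandomness (Viola 2009).

\begin{lemma}\label{thin}
Let $\bar v$ be a given convex combination of unit vectors $v_1,\dots,v_K$ in a real Hilbert space. Suppose that each $\langle v_i,v_j\rangle$ is known to within $1/M$. In time polynomial in $K$ and $M$, one can choose $i_1,\dots,i_M$ with $\|M^{-1}\sum_sv_{i_s}-\bar v\|\le3/\sqrt M$.
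\end{lemma}

\begin{proof}
Put $r_s=\sum_{t\le s}(v_{i_t}-\bar v)$. Choose $i_{s+1}$ to minimize the estimate of $\langle r_s,v_i\rangle$, whose error is at most $2s/M$. The true minimum is at most $\langle r_s,\bar v\rangle$, so $\langle r_s,v_{i_{s+1}}-\bar v\rangle\le4s/M$. Thus $\|r_{s+1}\|^2\le\|r_s\|^2+8s/M+4$, and $\|r_M\|^2\le8M$.
\end{proof}

Let $\psi$ map the integers to unit vectors, with $\langle\psi(w),\psi(w')\rangle=\kappa(w-w')$ for some function $\kappa$. For a partial assignment $x$, regard $v_x=\psi(Q(x,Z))$ as a vector-valued $L^2$ function of $Z$. If $x$ and $x'$ have the same class, then $v_x$ and $v_{x'}$ are unit vectors in the same Hilbert space, and
\begin{equation}\label{inner}
\langle v_x,v_{x'}\rangle=\Exp\,\kappa\bigl(Q(x,Z)-Q(x',Z)\bigr).
\end{equation}
The terms of degree two in $Z$ cancel, so the argument of $\kappa$ is \emph{affine} in $Z$.

Given a set $H$ of $h$ patients, start with unit mass on the empty assignment. For each patient of $H$ in turn, do the following.
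\begin{itemize}
\item Extend every assignment by the possible weights of this patient, dividing its mass according to the true conditional probabilities. Discard extensions in which the new weight exceeds $M$.
\item Within each class, apply Lemma~\ref{thin} to the mass-weighted average of the $v_x$. Share the mass of the class equally among the $M$ choices.
\end{itemize}
There are at most $(hM+1)^2$ classes, so all lists have size polynomial in $h$ and $M$.

Let $\nu(x)$ be the current masses. The vector $\sum_x\nu(x)\Exp v_x$ starts at $\Exp\psi(Q)$, and extension leaves it unchanged. Discarding moves it by at most the discarded mass. By Jensen's inequality, the second step moves it by at most $3/\sqrt M$. At the end, therefore,
\begin{equation}\label{error}
\Bigl\|\sum_x\nu(x)\Exp\psi(Q(x,Z))-\Exp\psi(Q)\Bigr\|\le\frac{3h}{\sqrt M}+\text{total discarded mass}.
\end{equation}

The next lemma will handle trials that are small compared with $1/\eps$.

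\begin{lemma}\label{slow}
The accuracy in Theorem~\ref{cdf} can be reached in time $(N/\eps)^{O(1)}$.
\end{lemma}

\begin{proof}
Let $H$ contain all patients, let $\psi(w)$ be the $w$th coordinate vector of $\ell^2(\mathbb Z)$, and take $M=\lceil9N^6/\eps^2\rceil$. Nothing is discarded. The inner product \eqref{inner} is the probability that an affine function with integer coefficients of size $N^{O(1)}$ vanishes. Dynamic programming over the patients, recording the stratum totals and the partial sum, computes it in polynomial time. By \eqref{error}, the resulting probability mass function has $\ell^2$ error at most $\eps/N^2$. Since $Q$ takes at most $(mn+1)^2\le N^4$ values, the $\ell^1$ error is at most $\eps$.
\end{proof}

\subsection{Removing the influential patients}
We may now assume that $N$ exceeds any fixed constant. Call a pair $(i,j)$ \emph{allowed} if $i\ne j$ in the permutation model, and if $i$ and $j$ are in different arms in the bootstrap model. The matrices in this subsection are symmetric and supported on allowed pairs. In particular, $Q$ is a linear function plus $X^tBX$, where $B$ is such a matrix and $2B$ has integer entries of size $N^{O(1)}$.

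\begin{itemize}
\item A matrix is \emph{additive} if its allowed entries have the form $\alpha_i+\alpha_j$.
\item It is \emph{centered} if all its row sums are zero. The centered matrices form the orthogonal complement of the additive ones.
\item A matrix $A$ is \emph{$\tau$-regular} if $|A_i|^2\le\tau\|A\|_F^2$ for all $i$. The zero matrix qualifies.
\end{itemize}

For additive $\Lambda$, the form $Z^t\Lambda Z$ is linear in $Z$ on the possible resamples. Under permutation with remaining total $t$, it equals $2(t-1)\alpha\cdot Z$. Under the bootstrap, the coefficient of $Z_i$ is $2\alpha_i$ times the remaining total of the other arm. Let $R$ be the complement of $H$, and let $A^R$ be the centered part of the restriction of $B$ to $R$. For each assignment $x$ to $H$, we then have
\begin{equation}\label{residual}
Q(x,Z)=q_x+\ell_x\cdot Z+Z^tA^RZ .
\end{equation}
Once the additive part is known, $q_x$ and $\ell_x$ can be computed in $O(N(h+1))$ time.

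The following two lemmas are proved in the appendices.

\begin{lemma}\label{remove}
Fix $0<\gamma<1/2$. In $O(N^2)$ time one can find a set $H$ of $O(N^\gamma)$ patients for which $A^R$ is $N^{-\gamma/2}$-regular.
\end{lemma}

\begin{lemma}\label{regular}
Suppose that at most $\sqrt N$ weights, with total at most $\sqrt N$, have been fixed. Let $N^{-1/30}\le\eta\le1/2$, and let $A$ be centered and $\eta^{30}$-regular on the remaining patients. After preparing $A$ in $O(N^2\eta^{-28})$ time, one can do the following for any vector $\ell$ in time $O(N\log N+N\eta^{-O(1)})$: find a distribution on $\eta^{-O(1)}$ points within Kolmogorov distance $O(\eta)$ of the distribution of $\ell\cdot Z+Z^tAZ$. The preparation does not depend on $\ell$ or on the values of the fixed weights, and is not needed if $A=0$.
\end{lemma}

\subsection{The distribution function}

\begin{proof}[Proof of Theorem~\ref{cdf}]
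Let $\gamma<1/120$ be a small positive absolute constant. If $\eps<N^{-\gamma/60}$, or if $N$ is bounded, Lemma~\ref{slow} takes time $O(\eps^{-C})$. Otherwise, take $H$ from Lemma~\ref{remove} and put $M=\lceil N^{4\gamma}\rceil$. Then $hM\le\sqrt N$, so Lemma~\ref{regular} applies to every assignment that we keep.

The values of $Q$ lie in an interval of $2^L$ integers, with $L=O(\log N)$. Give $\psi(w)$ one coordinate for each integer interval $I$ of size $1,2,4,\dots,2^L$, namely
\[
\psi(w)_I=\frac{\mathbf 1\{w\in I\}}{\sqrt{(L+1)|I|}} .
\qquad\text{Then}\qquad
\kappa(w)=\frac1{L+1}\sum_{j=0}^L\Bigl(1-\frac{|w|}{2^j}\Bigr)_+ .
\]
As a function on the real line, $\kappa$ has total variation $2$. Lemma~\ref{regular}, with $A=0$ and $\eta$ a small constant multiple of $1/M$, therefore supplies the inner products \eqref{inner} to within $1/M$. Run the list procedure on $H$. Each new weight has conditional mean at most $2$, so by Markov's inequality the total discarded mass is at most $2h/M$. The right side of \eqref{error} is thus $O(N^{-\gamma})$.

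Let $\omega$ be the $\nu$-mixture of the distributions of $Q(x,Z)$, minus the true distribution of $Q$. Let $I_0$ be an interval of at most $2^L$ integers. For each of the $2^L$ shifts of the dyadic grid, $I_0$ is a disjoint union of at most $2(L+1)$ grid intervals. An interval $I$ that indexes $\psi$ belongs to a fraction $1/|I|$ of these grids. Applying the Cauchy--Schwarz inequality and averaging over the shifts gives
\[
\omega(I_0)^2\le2(L+1)\sum_I\frac{\omega(I)^2}{|I|}=2(L+1)^2\Bigl\|\sum_w\omega(w)\psi(w)\Bigr\|^2 .
\]
By \eqref{error}, the mixture has Kolmogorov error $O(N^{-\gamma}\log N)=O(\eps)$.

Finally, $N^{-\gamma/2}\le\eps^{30}$. We may therefore apply Lemma~\ref{regular} with $\eta=\eps$ to \eqref{residual}, for each $x$ in the final list. Mixing the results with the masses $\nu(x)$ gives $\widehat F$ with error $O(\eps)$. Dividing $\eps$ by a constant at the outset gives the stated accuracy.

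Finding $H$ costs $O(N^2)$. The matrix $A^R$ is prepared once, at cost $O(N^2\eps^{-28})$. All other work is bounded by $N\log N$ times a fixed polynomial in $h$, $M$ and $1/\eps$, and so is $N^{1+O(\gamma)}$. This is $O(N^2)$ when $\gamma$ is small enough.
\end{proof}

\section{Complexity}

The following observations limit any further improvement.
\begin{itemize}
\item \emph{Theorem~\ref{sweep} is optimal for algebraic computation trees.} With one uncensored outcome, $S=N$. The permutation mean reveals whether two values coincide, and the bootstrap means reveal whether the two arms share a value. Both questions need $\Omega(N\log N)$ steps when $m=n$ (Ben-Or 1983).

\item \emph{Interval hierarchies need a restriction on $d$.} Encode two families of binary vectors as the two arms. A coordinate equal to one becomes the value $1$ in the treatment arm and $0$ in the control arm, and a zero becomes a missing value. Patients in the same arm are tied, and patients in different arms are tied exactly when their vectors are orthogonal. The mean in either model thus detects an orthogonal pair. Time $N^{2-\delta}d^{O(1)}$ with $\delta>0$ would contradict the strong exponential time hypothesis (Williams 2005).

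\item \emph{The factor $N^2$ in Theorem~\ref{cdf} is optimal.} Change $U=0$ by adding a single treatment win. Then $\Pr(W_T>0)$ rises from zero to $mn/(N(N-1))$ under permutation, and to at least $(1-1/e)^2$ under the bootstrap. For small fixed $\eps$, an algorithm must therefore read all $mn$ between-arm entries of the zero matrix.

\item \emph{Exact permutation distributions are NP-hard in general.} Orient a graph on $m$ vertices arbitrarily and add $m$ isolated vertices. With $n=m$, the largest possible value of $W_T+W_C$ is the size of a maximum cut. Moreover, every $U$ arises from one repeated measurement, by taking $c_j=j$ and $y_j(i)=u_{ji}$ for $i\le j$. Hence irreversibility cannot be dropped from the second claim of Theorem~\ref{forest} unless $\mathrm P=\mathrm{NP}$.

\item \emph{So are exact bootstrap distributions.} Take a bipartite graph with sides of sizes $p$ and $q$ and at least one edge. It is NP-hard to find the largest number $\beta$ of edges in a complete bipartite subgraph (Peeters 2003). Enlarge the sides to arms of size $m=n=pq(p+q)+1$. Let the edges be ties and all other between-arm pairs be treatment wins. Then $W_T=0$ exactly when the sampled patients span a complete bipartite subgraph. The number of such samples lies between $\beta^m$ and $2^{p+q}\beta^m<(\beta+1)^m$, and so determines $\beta$.
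\end{itemize}

\section{Win Ratio}

Anderson and Verbeeck treat the ratio $W_T/W_C$ by approximations based on two moments. For an irreversible hierarchy, Theorem~\ref{forest} gives its exact permutation $p$-value in polynomial time. It also gives the exact permutation mean and variance of the ratio conditional on $W_C>0$.

For a general outcome matrix and either model, Theorem~\ref{cdf} with $a=N^4$ and $b=-j$ gives $\Pr(W_T\le rW_C)$ to within $\eps$ at any point $r=j/N^4$, $0\le j\le N^6$. This grid separates all finite values of the ratio. Bisection locates a finite bootstrap percentile limit in $O(\log N)$ calls, with error at most $\eps$ in its bootstrap probability level.

\section{Discussion}

The quadratic lower bound of Anderson and Verbeeck is the cost of reading the outcome matrix. Theorems~\ref{sweep} and~\ref{forest} avoid it by never forming that matrix. Their moment algorithms use only sorting, counting trees and short power series. Theorem~\ref{cdf} shows that when the matrix must be read, the same order of time suffices for the distribution function.

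Theorem~\ref{cdf} is a statement about complexity. Its powers of $1/\eps$ are far too large for routine use, and it requires a bounded allocation ratio, which the first two theorems do not. We do not know whether the exact \emph{bootstrap} distribution can be computed in polynomial time for the hierarchy of death and hospitalization.

\section{A small example}

Compare five patients on death and then on hospitalization.
\begin{center}
\begin{tabular}{l|ccccc}
Patient&1&2&3&4&5\\\hline
Hospitalization&--&--&4&6&2\\
Death&--&--&--&10&12\\
Censoring&3&5&8&--&--\\\hline
$\OD$&1&2&1&1&1\\
$\ID$&0&0&2&1&3
\end{tabular}
\end{center}
The wins contain a cycle, since 3 beats 5, 5 beats 4, and 4 beats 3. The tied pairs are $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ and $\{2,4\}$. Thus 1 is the parent of 2 and 3, and 2 is the parent of 4. Writing $G_v$ for the polynomial of the tree rooted at $v$, equation \eqref{rec} gives
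\begin{gather*}
G_3=1+zpq^2,\qquad G_4=1+zpq,\qquad G_5=1+zpq^3,\\
G_2=1+z(pq+p^2)+z^2p^4q^2,\qquad G_1=(G_2G_3)(z)+zp\,(G_2G_3)(pqz).
\end{gather*}
For $m=2$, the coefficient of $z^2$ in $G_1G_5$, divided by $10pq$, is
\[
\Exp\bigl(p^{W_T}q^{W_C}\bigr)=\tfrac1{10}\bigl(p^3+p^3q+2p^2q+2p^2q^2+2pq^2+pq^3+pq^4\bigr).
\]
Both means are $1.8$, the variances are $0.56$ and $1.16$, and the covariance is $-0.64$. The win difference has variance $3$, in agreement with the Finkelstein--Schoenfeld formula. If patients 2 and 4 were treated, the win ratio is $3$ and its exact one-sided $p$-value is $0.2$.

\appendix

\section{Details of removing the influential patients}

\begin{proof}[Proof of Lemma~\ref{remove}]
Consider a matrix $B'$ on a set $R$ that contains at least half of each stratum, and let $w$ be its vector of row sums. Its additive part $\Lambda$ is explicit. Under permutation, with $r=|R|$,
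\[
\alpha_i=\frac{w_i}{r-2}-\frac{\sum_jw_j}{2(r-1)(r-2)} .
\]
Under the bootstrap, an entry of the treatment-by-control block of $\Lambda$ is the row mean plus the column mean minus the grand mean of that block of $B'$. Centering therefore costs $O(N^2)$. The entries of $A^R$ have a common denominator of size $O(N^2)$, so a nonzero $\|A^R\|_F$ lies between $N^{-O(1)}$ and $N^{O(1)}$.

Also $\|\Lambda\|_F^2\ge cN|\alpha|^2$ for a constant $c>0$. Under permutation, the left side equals $2(r-2)|\alpha|^2+2(\sum_i\alpha_i)^2$. Under the bootstrap, we may choose $\alpha$ with sum zero on the treatment arm, and then the cross terms vanish. Since $\|\Lambda\|_F^2=\langle B',\Lambda\rangle=2\alpha\cdot w$, it follows that
\begin{equation}\label{additive}
\|\Lambda\|_F^2=O(|w|^2/N).
\end{equation}

Start with all patients in $R$. Put $A=A^R$ and $\rho=\|A\|_F^2$, and stop if $A$ is $N^{-\gamma/2}$-regular. Otherwise, delete all patients with $|A_i|^2>N^{-\gamma}\rho$, center again, and repeat.

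Each round deletes at most $N^\gamma$ patients. Since $A$ is centered, each row sum of the restricted matrix is minus the sum of the deleted entries in that row. Hence $|w|^2\le N^\gamma\rho$. By \eqref{additive}, centering subtracts a matrix of squared Frobenius norm $O(N^{\gamma-1}\rho)$. Every row of the new centered matrix thus has squared norm $O(N^{-\gamma}\rho)$. This matrix is $A^R$ for the new $R$, because a restriction of an additive matrix is additive. If it is not $N^{-\gamma/2}$-regular, its squared Frobenius norm is positive and is $O(N^{-\gamma/2}\rho)$. The bounds on $\|A^R\|_F$ allow only $O(1/\gamma)$ such rounds.
\end{proof}

\section{Details of the regular case}

We prove Lemma~\ref{regular}. The proof uses the coupling of H\'ajek (1960), Lindeberg replacement as in Mossel et al.\ (2010), and a division into large and small eigenvalues as in De et al.\ (2013). We quote three results.
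\begin{itemize}
\item A polynomial of degree at most two in Gaussian variables, with standard deviation $\sigma>0$, gives probability $O(\sqrt{s/\sigma})$ to any interval of length $s$ (Carbery and Wright 2001).
\item Suppose that $k$ terms of an independent sum each give probability at most $1-c$ to every interval of length $\lambda/2$. Then the sum gives probability $O(s/(\lambda\sqrt{ck}))$ to any interval of length $s\ge\lambda$ (the Kolmogorov--Rogozin inequality; Rogozin 1961).
\item From an $N\times N$ matrix $A$ and an integer $K$, the deterministic Frequent Directions algorithm finds, in $O(N^2K)$ time, a matrix $D$ with $O(K)$ rows such that $|Av|^2-|Dv|^2\le\|A\|_F^2/K$ for all unit vectors $v$ (Ghashami et al.\ 2016, Theorems 1.1 and 1.5).
\end{itemize}

\subsection{The linear coefficients}
Let $\mu=\Exp Z$, which is constant on each stratum. Each stratum has size of order $N$. The entries of $\mu$ are bounded away from $0$ and $1$ under permutation, and lie in $[1/2,2]$ under the bootstrap. Put $\tau=\eta^{30}$ and $k=\lceil\eta^{-12}\rceil$.

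Let $J$ index the $k$ largest and the $k$ smallest entries of $\ell$ in each stratum. Subtract a constant from $\ell$ on each stratum so that the entries outside $J$ sum to zero there. This shifts the statistic by a known constant. Write $\ell=\ell'+\ell''$, supported on $J$ and off $J$ respectively, and set
\[
\lambda=\max_i|\ell''_i|,\qquad\sigma^2=|\ell''|^2+\|A\|_F^2,\qquad p(z)=\ell''\cdot z+z^tAz .
\]
At least $k$ entries on $J$ have absolute value at least $\lambda$. Since $\ell''\cdot\mu=0$ and $A\mu=0$, the statistic is $\ell'\cdot Z+p(\bar Z)$, where a bar denotes subtraction of $\mu$.

\subsection{Independent weights}
In a stratum of size $r$ and total $t$, generate $Z$ from the first $t$ terms of a sequence. For permutation this is a random ordering of the stratum, and for the bootstrap it is a sequence of independent uniform draws. Generate $Y$ from the first $t'$ terms of the same sequence, where $t'$ is independent and is $\mathrm{Binomial}(r,t/r)$ or $\mathrm{Poisson}(t)$ respectively. The $Y_i$ are then independent Bernoulli or Poisson variables with means $\mu_i$.

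Given $t'$, the variable $|Z_i-Y_i|$ is Bernoulli or binomial with mean $\delta=|t-t'|/r$, so its fourth moment is $O(\delta+\delta^4)$. Hence
\begin{equation}\label{couple}
\Pr(Z_i\ne Y_i)\le\Exp(Z_i-Y_i)^4=O(N^{-1/2}).
\end{equation}
We claim that
\begin{equation}\label{ltwo}
\Exp\bigl(p(\bar Z)-p(\bar Y)\bigr)^2=O(N^{-1/4}\sigma^2).
\end{equation}
The pairs $(Z_i,Y_i)$ are exchangeable within strata, and $\ell''$ sums to zero on each. The linear part from one stratum therefore has second moment at most $2|\ell''|^2\Exp(Z_i-Y_i)^2=O(N^{-1/4}|\ell''|^2)$.

The quadratic part is $2\sum_eA_e\zeta_e$, summed over unordered allowed pairs $e=\{i,j\}$, where $\zeta_e=\bar Z_i\bar Z_j-\bar Y_i\bar Y_j$. The weights have bounded fourth moments, so \eqref{couple} and the Cauchy--Schwarz inequality give $|\Exp\zeta_e\zeta_f|=O(N^{-1/4})$. As in the edge count of Anderson and Verbeeck, this expectation depends only on whether $e$ and $f$ coincide, meet at one vertex of a given stratum, or are disjoint. The products $A_eA_f$ sum to $\|A\|_F^2/2$ over $e=f$. Because $A$ is centered, they sum to $-|A_v|^2$ over distinct pairs meeting at $v$, and to zero over all pairs. Their sum over each configuration is thus $O(\|A\|_F^2)$, which proves \eqref{ltwo}.

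By \eqref{couple}, $\ell'\cdot Z=\ell'\cdot Y$ except with probability $O(kN^{-1/2})=O(\eta)$. If $\sigma=0$, we pass directly to Section~\ref{convolve} with the sum $\ell'\cdot Y$. Assume now that $\sigma>0$.

\subsection{Gaussian weights}
Let $\Gamma$ be a centered Gaussian vector, independent of $Y$ and with the same covariance matrix. Put
\[
V=\ell'\cdot Y+p(\Gamma),\qquad s=\max(\eta^2\sigma,\ \eta^{-5}\lambda).
\]
Every interval of length $s$ has probability $O(\eta)$ under $V$. If $s=\eta^2\sigma$, this follows from the Carbery--Wright inequality, since $p(\Gamma)$ has standard deviation of order $\sigma$. Otherwise it follows from the Kolmogorov--Rogozin inequality applied to $\ell'\cdot Y$.

Let $f_t$ be a smooth function falling from $1$ to $0$ on $[t,t+s]$, with $j$th derivative $O(s^{-j})$ for $j\le3$. The \emph{cost} of replacing one random variable by another is the largest change in $\Exp f_t$ over all $t$. By the preceding paragraph, any variable linked to $V$ by replacements of total cost $O(\eta)$ is within Kolmogorov distance $O(\eta)$ of $V$.

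Let $p^\circ$ be $p$ with the rows and columns of $A$ indexed by $J$ set to zero. Three replacements link our statistic to $V$.
\begin{itemize}
\item Replacing $Z$ by $Y$ costs $O(kN^{-1/2}+N^{-1/8}\sigma/s)$, by \eqref{couple} and \eqref{ltwo}.
\item Passing between $p$ and $p^\circ$, at $\bar Y$ or at $\Gamma$, is a change of $L^2$ norm $O(\sqrt{k\tau}\,\sigma)$. It costs $O(\sqrt{k\tau}\,\sigma/s)$.
\item In $p^\circ$, replace $\bar Y_i$ by $\Gamma_i$ for one $i\notin J$ at a time. The polynomial is affine in this coordinate. Its slope is independent of the coordinate and, by the bounded fourth moments, has third absolute moment $O(((\ell''_i)^2+|A_i|^2)^{3/2})$. The first two moments of $\bar Y_i$ and $\Gamma_i$ agree. Taylor's theorem thus bounds the total cost by $O((\lambda+\sqrt\tau\,\sigma)\sigma^2/s^3)$.
\end{itemize}
Since $\sigma/s\le\eta^{-2}$, $\lambda/s\le\eta^5$ and $N^{-1}\le\tau=\eta^{30}$, each cost is $O(\eta)$.

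\subsection{The large eigenvalues}
Write $p(\Gamma)=b\cdot g+g^t\tilde Ag$, with $g$ standard Gaussian. In both models $\tilde A$ is a positive scalar multiple of $A$, with scalar of order one, so the same eigenvectors will serve for all values of the fixed weights. We write $A$ for $\tilde A$. If $A=0$, then $p(\Gamma)$ is a single normal variable and there is nothing to do. Otherwise put $F=\|A\|_F=O(\sigma)$ and $\theta=\eta^7$.

Run Frequent Directions with $K=\lceil\theta^{-4}\rceil$, and let $P$ be the projection on the row space of $D$. Then $\|A(I-P)\|\le\theta^2F$, so $\|A-PAP\|\le2\theta^2F$. Diagonalize $PAP$ on the range of $P$. Keep the orthonormal eigenvectors $v_1,\dots,v_r$ whose eigenvalues $\xi_i$ satisfy $|\xi_i|\ge\theta F$; there are $r\le\theta^{-2}$ of them. This is the preparation, and it takes $O(N^2\eta^{-28})$ time.

Let $\Pi$ be the projection on the span of the $v_i$, and put
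\[
A^{(1)}=\Pi A\Pi=\sum_i\xi_iv_iv_i^t,\qquad A^{(2)}=(I-\Pi)A(I-\Pi).
\]
Then $\|A^{(2)}\|\le\theta F+2\theta^2F\le3\theta F$. The cross term $(I-\Pi)A\Pi$ equals $(I-\Pi)(A-PAP)\Pi$ and has rank at most $r$, so its Frobenius norm is at most $2\theta F$.

Let $b'=(I-\Pi)b$, and let $A^{(3)}$ be the compression of $A^{(2)}$ to the orthogonal complement of $b'$. The difference $A^{(2)}-A^{(3)}$ is a sum of two matrices of rank at most one and norm at most $3\theta F$. Hence
\[
\|A-A^{(1)}-A^{(3)}\|_F=O(\theta F),\qquad\|A^{(3)}\|\le3\theta F .
\]
For symmetric $E$, the variance of $g^tEg$ is $2\|E\|_F^2$. Also $\tr A=0$. At a cost of $O(\theta F/s)$, we may therefore replace $p(\Gamma)$ by
\[
\sum_{i=1}^r\bigl[(b\cdot v_i)g_i+\xi_i(g_i^2-1)\bigr]+b'\cdot g+\bigl(g^tA^{(3)}g-\tr A^{(3)}\bigr),\qquad g_i=v_i\cdot g .
\]
These terms depend on mutually orthogonal subspaces and are independent.

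In an eigenbasis, the last term is a sum of independent centered variables whose third absolute moments total $O(\theta F^3)$. Lindeberg replacement turns it into a normal variable of variance $2\|A^{(3)}\|_F^2$, at a cost of $O(\theta F^3/s^3)$. At a further cost of $O(\theta F/s)$, this variance can be changed to the computable value $2\|A-A^{(1)}\|_F^2=2(F^2-\sum_i\xi_i^2)$. All these costs are $O(\theta\eta^{-6})=O(\eta)$.

\subsection{Convolution}\label{convolve}
The statistic is now within Kolmogorov distance $O(\eta)$ of a sum of $n_0=O(\eta^{-14})$ independent variables. Their parameters are found in $O(N\log N+N\eta^{-14})$ time. Each is a multiple of a Bernoulli or Poisson variable, or a polynomial of degree at most two in one standard normal variable.

Approximate each to within $\eta/n_0$ by a distribution on $\eta^{-O(1)}$ points. For this, truncate the Poisson variables and replace the normal variables by standardized binomials. A quadratic map at most doubles the Kolmogorov error. Convolve the results one at a time, replacing each partial result by $\lceil n_0/\eta\rceil$ equally weighted quantiles. Convolution does not increase Kolmogorov distance, so the total error is $O(\eta)$ and the time is $\eta^{-O(1)}$. This proves Lemma~\ref{regular}. \qed

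\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, W.\,N. and Verbeeck, J. (2019). Exact bootstrap and permutation distribution of wins and losses in a hierarchical trial. arXiv:1901.10928.

Anderson, W.\,N. and Verbeeck, J. (2023). Exact permutation and bootstrap distribution of generalized pairwise comparisons statistics. \emph{Mathematics} 11, 1502.

Ben-Or, M. (1983). Lower bounds for algebraic computation trees. \emph{Proc.\ STOC}.

Bentley, J.\,L. (1980). Multidimensional divide-and-conquer. \emph{Commun.\ ACM} 23.

Bertsimas, D. and Sturt, B. (2020). Computation of exact bootstrap confidence intervals: complexity and deterministic algorithms. \emph{Oper.\ Res.} 68.

Bodlaender, H.\,L. and Jansen, K. (2000). On the complexity of the maximum cut problem. \emph{Nordic J.\ Comput.} 7.

Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. \emph{Stat.\ Med.} 29.

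Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math.\ Res.\ Lett.} 8.

De, A., Diakonikolas, I. and Servedio, R.\,A. (2013). Deterministic approximate counting for degree-2 polynomial threshold functions. arXiv:1311.7105.

Fenwick, P.\,M. (1994). A new data structure for cumulative frequency tables. \emph{Softw.\ Pract.\ Exp.} 24.

Finkelstein, D.\,M. and Schoenfeld, D.\,A. (1999). Combining mortality and longitudinal measures in clinical trials. \emph{Stat.\ Med.} 18.

Ghashami, M., Liberty, E., Phillips, J.\,M. and Woodruff, D.\,P. (2016). Frequent Directions: simple and deterministic matrix sketching. \emph{SIAM J.\ Comput.} 45. Theorem numbers as in arXiv:1501.01711.

H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ.\ Math.\ Inst.\ Hungar.\ Acad.\ Sci.} 5.

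Jones, L.\,K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Ann.\ Statist.} 20.

Kane, D. and Rao, S. (2018). A PRG for Boolean PTF of degree 2 with seed length subpolynomial in $\epsilon$ and logarithmic in $n$. \emph{Proc.\ CCC}.

Karp, R.\,M., Miller, R.\,E. and Rosenberg, A.\,L. (1972). Rapid identification of repeated patterns in strings, trees and arrays. \emph{Proc.\ STOC}.

Lacoste-Julien, S., Lindsten, F. and Bach, F. (2015). Sequential kernel herding: Frank--Wolfe optimization for particle filtering. \emph{Proc.\ AISTATS}.

Mantel, N. (1967). Ranking procedures for arbitrarily restricted observation. \emph{Biometrics} 23.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann.\ of Math.} 171.

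Newson, R. (2006). Efficient calculation of jackknife confidence intervals for rank statistics. \emph{J.\ Stat.\ Softw.} 15.

Oakes, D. (2016). On the win-ratio statistic in clinical trials with multiple types of event. \emph{Biometrika} 103.

Pagano, M. and Tritchler, D. (1983). On obtaining permutation distributions in polynomial time. \emph{J.\ Amer.\ Statist.\ Assoc.} 78.

Peeters, R. (2003). The maximum edge biclique problem is NP-complete. \emph{Discrete Appl.\ Math.} 131.

Pocock, S.\,J., Ariti, C.\,A., Collier, T.\,J. and Wang, D. (2012). The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. \emph{Eur.\ Heart J.} 33.

Rogozin, B.\,A. (1961). An estimate for concentration functions. \emph{Theory Probab.\ Appl.} 6.

Viola, E. (2009). The sum of $d$ small-bias generators fools polynomials of degree $d$. \emph{Comput.\ Complexity} 18.

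Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret.\ Comput.\ Sci.} 348.

Yin, Y. and Zhang, X. (2026). Deterministic approximate counting beyond bounded degree. arXiv:2611.41741.

Zhou, C., Park, J. and Fu, Y. (2012). Fast resampling weighted v-statistics. \emph{Proc.\ NIPS}.

\endgroup
\end{document}
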